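# Counting Admissible Sign Vectors in Featured Reproducing Kernel Banach Spaces of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed neural network architecture induces a featured reproducing kernel Banach space. In this space, the norm of an interpolant can be bounded below by an admissible sign vector, that is, a vector with entries in $\{-1,0,1\}$ whose combination of kernel sections has norm at most one. We ask how many such vectors a dataset of $m$ points must possess.

For every fixed ReLU architecture with inputs in a $d$-dimensional cube, the answer changes at $d=3$. The guaranteed number is $3^m\exp(-\Theta(m^{d/3}))$ for $d\le2$. It is exponential with base strictly between $1$ and $3$ for $d=3$, and it is $\exp(m^{3/d+o(1)})$ for $d\ge4$. Depth and widths affect only the constants.

In the critical dimension, we prove that every dataset has a sign vector without zeros of norm $O((\log\log m)^{5/2})$. Consequently, every normalized zonoid in $\mathbb R^4$ is approximated by a sum of $n$ segments of equal length with error $O((\log\log n)^{5/2}/n)$. This is optimal up to the iterated logarithm.

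## 1. Introduction

Minimal-norm interpolation in a Banach space of functions is governed by duality. To prove that an interpolant is optimal, one exhibits a normalized combination of point evaluations at which it attains its norm. De la Higuera, Herrera and Velasco (2026) develop this principle for featured reproducing kernel Banach spaces (RKBSs) and apply it to networks of fixed architecture. They call $s\in\{-1,0,1\}^m$ *admissible* for the inputs $x_1,\dots,x_m$ if
$$\Big\|\sum_{i=1}^m s_i\,k(x_i,\cdot)\Big\|\le1 .$$
Every interpolant of labels $y_i$ then has norm at least $\sum_i s_iy_i$.

One step of their training procedure lists all admissible vectors. In their example, with three inputs in the plane, 13 of the 27 sign vectors are admissible, and each has a zero entry. This raises a natural question: how many admissible sign vectors does a large dataset have, and how many zeros must they contain? Table 1 summarizes our answer.

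| Worst case over $m$ inputs in $[-1,1]^d$ | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Number of admissible vectors | $3^me^{-\Theta(m^{d/3})}$ | between $(1+c)^m$ and $(3-c)^m$ | $\exp(m^{3/d+o(1)})$ |
| Largest admissible support | $m-O(1)$ | $\Theta(m)$ | $m^{3/d+o(1)}$ |
| Least norm of a vector without zeros | $O(1)$ | $O((\log\log m)^{5/2})$ | $\Theta(m^{\frac12-\frac3{2d}})$ |

*Table 1. Sign vectors for an arbitrary fixed ReLU architecture.*

**Contributions.**

1. We determine, up to constants in the exponent, the proportion of sign vectors of norm at most $\lambda$ for $m^{\frac12-\frac3{2d}}\le\lambda\le c\sqrt m$ (Theorem 5.3).
2. We establish the three counting regimes of Table 1 (Theorem 5.5).
3. In dimension three, iterated partial colouring gives a vector without zeros of norm $O(\log m)$. By a different construction, we reduce this to $O((\log\log m)^{5/2})$ (Theorem 6.1).
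4. We answer Siegel's (2023) question on equal-length approximation of zonoids in $\mathbb R^4$, up to that iterated logarithm (Corollary 7.1).

The architecture is fixed throughout, and we do not track its effect on the constants. For $d\ge4$, a logarithmic gap remains in the exponent of the count.

Section 2 discusses earlier work, and Section 3 isolates the geometry of the kernel. Section 4 proves a Gaussian estimate, which Section 5 converts into counting theorems. Section 6 treats the critical dimension, and Section 7 applies it to zonoids. Sections 8 and 9 discuss consequences and open problems.

## 2. Related Work

Banach spaces generated by a fixed architecture and a weight on its parameters were constructed by Wang, Xu and Yan (2024). Admissible sign vectors and the normalization used here come from de la Higuera et al. (2026). For shallow networks, Siegel and Xu (2021) determined the sharp $L^2$ metric entropy with respect to Lebesgue measure. Their exponent corresponds to the one in Theorem 4.3, which we need for deep networks and arbitrary finite point sets. Nakhleh and Nowak (2026) bound the complexity of deep spaces of unbounded width, a setting we do not address.

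For a single neuron, balancing kernel sections is closely related to approximating zonoids in $\mathbb R^{d+1}$ by $n$ segments. Bourgain, Lindenstrauss and Milman (1989) proved the lower bound $n^{-\frac12-\frac3{2d}}$. Matoušek (1996) matched it for $d\ge4$ with segments of equal length. For one hidden layer, the last entry of Table 1 is essentially his result.

Siegel (2023) matched the bound for $d=2,3$ with unequal lengths and asked whether equal lengths suffice. The earlier equal-length estimates for $d=3$ known to us, including that of Bourgain and Lindenstrauss (1993) for the ball, lose a power of $\log n$. We know of no earlier count of admissible vectors.

Several ideas below are borrowed. Cancelling affine functions on small groups of points goes back to Bourgain and Lindenstrauss (1988) and Matoušek (1996). Combining packing estimates with chaining follows Matoušek (1995), and our localized packing estimate is akin to those of Dutta, Ezra and Ghosh (2016). The passage from finite-rank approximation to Gaussian measure follows Li and Linde (1999). The passage to signs adapts Kuelbs and Li (1993) and Giannopoulos (1997). Section 6 uses matchings along a space-filling curve (Bartholdi and Platzman, 1983) and the freezing of large discrepancies (Lovett and Meka, 2015).

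## 3. From ReLU Kernels to Piecewise Affine Functions

This section reduces the problem to a class of functions in which the architecture appears through a single integer.

Let $X=[-1,1]^d$, and write $|x|$ for the maximum norm. Fix a fully connected architecture with $d$ inputs, $l-1\ge1$ hidden layers with activation $\sigma(t)=\max\{t,0\}$, and one affine output neuron. Let $\|\theta\|$ be the largest $\ell_1$ norm of the incoming weights and bias of a neuron, and set
$$k(x,\theta):=\frac{f^{\rm net}_\theta(x)}{\max\{1,\|\theta\|\}^{l+1}} .$$
The featured RKBS $B_\Phi$ is the dual of the closed span of the functions $k(x,\cdot)$ under the supremum norm. For $l=2$, this is the kernel in the example of de la Higuera et al. Positive constants $c,C$ may change from line to line and depend only on the architecture.

**Definition 3.1.** A **dataset** consists of distinct inputs $x_1,\dots,x_m\in X$; labels play no role. It is **separated** if $|x_i-x_j|\ge m^{-1/d}$ for $i\ne j$. For $v\in\mathbb R^m$, put
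$$|||v|||:=\sup_\theta\Big|\sum_i v_ik(x_i,\theta)\Big| .$$
A vector $s\in\{-1,0,1\}^m$ is **$\lambda$-admissible** if $|||s|||\le\lambda$, and **admissible** if $|||s|||\le1$.

Subsets of a grid provide separated datasets of every size.

**Definition 3.2.** Given $p$, let $\mathcal P$ consist of the functions $f:\mathbb R^d\to\mathbb R$ that are 1-Lipschitz for $|\cdot|$, satisfy $|f(0)|\le1$, and are affine on each component of the complement of some hyperplanes $H_1,\dots,H_p$. Put
$$[v]:=\sup_{f\in\mathcal P}\Big|\sum_i v_if(x_i)\Big| .$$

For each $f$, we fix and orient these hyperplanes. A *face* consists of all points with a given position (positive side, negative side, or incident) relative to each of them. By continuity, $f$ agrees on each face with one of its affine pieces, and we fix such a piece. Its gradient has $\ell_1$ norm at most one.

**Proposition 3.3.** *For some $p$ depending on the architecture, $k(\cdot,\theta)\in\mathcal P$ for all $\theta$. Hence $|||v|||\le[v]$. Moreover, every function $\sigma(w\cdot x+b)$ with $\|w\|_1+|b|\le1$ has the form $k(\cdot,\theta)$.*

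*Proof.* Put $M=\max\{1,\|\theta\|\}$. Each layer is $M$-Lipschitz and increases $\max\{1,|\cdot|\}$ by a factor of at most $M$. This gives both bounds in Definition 3.2.

Prescribing which hidden neurons are active turns every preactivation into an affine function. Take the zero sets of the nonconstant functions obtained in this way. On each component of their complement, induction over the layers shows that the network is affine.

For the last assertion, pass a single neuron through the remaining layers with weight one. ∎

**Lemma 3.4.** *There is $b=b(d,p)$ with the following property. For every probability measure $\nu$ on $\mathbb R^d$ and $0<\eta\le1$, the class $\mathcal P$ splits into at most $C\eta^{-b}$ **types**. For $f,f'$ of the same type, there is a set $Z$ with $\nu(Z)\le\eta$ such that:*

*(i) points outside $Z$ have the same positions relative to the hyperplanes of $f$ and of $f'$;*

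*(ii) at every point of $X\setminus Z$, the coefficients of their affine pieces differ by at most $\eta$.*

*Proof.* A class of sets of VC dimension $v$ can be covered by $(C/\eta)^v$ balls of radius $\eta$ for the distance $\nu(A\triangle A')$ (Haussler, 1995). Use this to classify each of the $2p$ open half-spaces of $f$ within diameter $\eta/(2p)$.

For each of the $3^p$ position patterns, record also whether its face meets $X$. If it does, record the coefficients of its piece, which lie in $[-3,3]$, to accuracy $\eta$. Take for $Z$ the union of the $2p$ symmetric differences. ∎

Taking $\nu$ uniform on $n$ points of $X$ and $\eta=c/n$ gives the following consequence:
$$\text{at most } Cn^b \text{ members of }\mathcal P\text{ approximate every }f\in\mathcal P\text{ within }1/n\text{ at these points.}\tag{3.1}$$

A hyperplane *crosses* a relatively open convex polytope if it meets the polytope without containing it. Equivalently, there are vertices strictly on both sides. A polytope crossed by none of the hyperplanes of $f$ lies in one face.

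**Lemma 3.5.** *Consider $n$ points of $X$ and an integer $1\le n_0\le n$, and put $r=(n/n_0)^{1/d}$. At least half of the points can be divided into classes with between $n_0$ and $2n_0$ elements and diameter at most $C/r$. Each class lies in a relatively open convex polytope with at most $C$ vertices, and every hyperplane crosses at most $Cr^{d-1}$ of these polytopes.*

*Proof.* Without the diameter condition, all the points can be divided in this way by the simplicial partition theorem (Matoušek, 1992). We intersect its simplices with $(-2,2)^d$. The cases $d=1$, $n_0=1$ and $n_0=n$ are immediate.

Integrating the crossing bound over coordinate-parallel hyperplanes shows that the diameters of the classes sum to at most $Cr^{d-1}$. The classes of diameter greater than $A/r$ therefore contain at most $Cn/A$ points. Choose $A$ large and discard them. ∎

We say that a hyperplane crosses a class when it crosses the associated polytope.

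## 4. Gaussian Measure of the Admissible Body

We now estimate the Gaussian measure of $\{v:[v]\le\lambda\}$. Write $g$ for a standard Gaussian vector, $\gamma$ for its law, and $\Pi_E$ for the orthogonal projection onto $E$. We use three published results.

* **Šidák (1967).** If $K$ is closed, convex and symmetric, and $S$ is a symmetric slab, then $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$.
* **Anderson (1955).** For such a set $K$ and subspaces $E\subseteq F$, we have $\mathbb P(\Pi_Eg\in K)\ge\mathbb P(\Pi_Fg\in K)$.
* **Packing lemma** (Haussler, 1995; Matoušek, 1999, Chapter 5). Suppose a family of subsets of a $q$-element set has $O(t^d)$ traces on every $t$-element subset. Then any subfamily with pairwise symmetric differences larger than $\delta$ has $O((1+q/\delta)^d)$ members.

**Lemma 4.1.** *Let $U$ lie in the Euclidean ball of radius $R$ about the origin, and let $M\ge1$. Suppose that $M\eta^{-b}$ balls of radius $\eta R$ cover $U$ for every $0<\eta\le1$. Then*
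$$\mathbb P\Big(\sup_{u\in U}|\langle g,u\rangle|\le C_bR\Big)\ge e^{-M}.$$

*Proof.* Take covers of radius $2^{-j}R$ by balls meeting $U$, starting with the single centre $0$. Join each centre to a nearest centre of the preceding cover. At stage $j\ge1$, this gives at most $M2^{jb}$ difference vectors $v$, each of length at most $3\cdot2^{-j}R$.

Require $|\langle g,v\rangle|\le A\sqrt j\,\|v\|_2$ for all of them. For large $A=A(b)$, Šidák's inequality bounds the probability below by
$$\exp\Big(-2M\sum_{j\ge1}2^{jb}e^{-A^2j/2}\Big)\ge e^{-M}.$$
Summing along chains completes the proof. ∎

**Lemma 4.2.** *For every dataset and $r\ge1$, there is a subspace $V\subseteq\mathbb R^m$ with $\dim V\le Cr^d$ such that*
$$\mathbb P\big([\Pi_{V^\perp}g]\le C\sqrt m\,r^{-3/2}\big)\ge e^{-Cr^d}.$$

*Proof.* On any $n$ points of $X$, the restrictions of members of $\mathcal P$ have Euclidean norm at most $2\sqrt n$. Lemma 3.4 covers them by $C\eta^{-b}$ balls of radius $C\sqrt{\eta n}$. Lemma 4.1 therefore gives
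$$\mathbb P([g]\le C\sqrt n)\ge c.\tag{4.1}$$

*Step 1: half of the points.* Given $n$ points, we prove the assertion, with $\sqrt n$ in place of $\sqrt m$, on a subset containing at least half of them. If $r^d>n$, take $V=\mathbb R^n$. Otherwise, apply Lemma 3.5 with $n_0=\lfloor n/r^d\rfloor$. There are at most $2r^d$ classes. Let $V$ consist of the vectors that agree with an affine function on each class.

Choose a point $z_G$ in each class $G$. For $x\in G$, set $u_{f,a}(x)=f(x)-f(z_G)$ if $H_a$ is the first hyperplane of $f$ crossing $G$. Set $u_{f,a}(x)=0$ otherwise. Then $f-\sum_au_{f,a}\in V$, so
$$[\Pi_{V^\perp}g]\le p\sup_{f,a}|\langle g,\Pi_{V^\perp}u_{f,a}\rangle| .$$
The entries of $u_{f,a}$ are at most $C/r$ in absolute value and are supported on $Cr^{d-1}$ classes. Thus $\|u_{f,a}\|_2\le CR$, where $R=\sqrt n\,r^{-3/2}$.

Fix $a$ and $0<\eta\le1$. On any $t$ classes, the set crossed by a hyperplane is determined by the positions of $Ct$ vertices, so there are $O(t^d)$ traces. The packing lemma provides $Cr^d\eta^{-d}$ crossing sets $S$ such that every crossing set differs from one of them in at most $\eta r^{d-1}$ classes. Assign $f$ to an $S$ that approximates the crossing set of $H_a$. Outside $S$, the squared norm of $u_{f,a}$ is at most $C\eta R^2$.

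For nonempty $S$, define $\nu$ by first choosing $G\in S$ uniformly. With probability $1/2$, choose a uniform vertex of its polytope. Otherwise, choose $x\in G$ uniformly and then a uniform point of the segment $[z_G,x]$.

Let $f,f'$ be assigned to $S$ and have the same type for $\nu$. At most $C\eta|S|$ classes in $S$ have a vertex in $Z$. On the others, the crossing patterns agree. Integrating the derivatives along $[z_G,x]$ gives
$$|u_{f,a}(x)-u_{f',a}(x)|\le \frac Cr(\eta+\lambda_x),$$
where $\lambda_x$ is the proportion of the segment lying in $Z$. Since $\sum_x\lambda_x\le C\eta n_0|S|$, we obtain $\|u_{f,a}-u_{f',a}\|_2^2\le C\eta R^2$.

Hence $Cr^d\eta^{-d-b}$ balls of radius $C\sqrt\eta R$ cover all the vectors $u_{f,a}$. The same holds for their projections, and Lemma 4.1 applies with $M=Cr^d$.

*Step 2: all the points.* Apply Step 1 repeatedly to the remaining points, using $r_i=2^{-i/4}r$ at stage $i=0,1,\dots$. At most $2^{-i}m$ points enter stage $i$. When $r_i<1$, at most $mr^{-4}$ points remain, and we apply (4.1) to them.

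Take the direct sum of the subspaces. The corresponding events are independent, and
$$\sum_i r_i^d\le Cr^d,\qquad \sum_i\sqrt{2^{-i}m}\;r_i^{-3/2}\le C\sqrt m\,r^{-3/2}. \qquad ∎$$

**Theorem 4.3.** *For every dataset and $0<\lambda\le\sqrt m$,*
$$\mathbb P([g]\le\lambda)\ge\exp\big(-C(m/\lambda^2)^{d/3}\big).$$

*Proof.* Let $V_j$ be the sum of the subspaces from Lemma 4.2 for $r=1,2,\dots,2^j$. Put $E_0=V_0$ and $E_j=V_j\cap V_{j-1}^\perp$. Then $\dim E_j\le C2^{jd}$. Anderson's inequality, together with Lemma 4.2 or (4.1), yields
$$\mathbb P\big([\Pi_{E_j}g]\le C\sqrt m\,2^{-3j/2}\big)\ge e^{-C2^{jd}}.$$

Shrinking a set in dimension $D$ by a factor $\tau\le1$ retains at least a fraction $\tau^D$ of its Gaussian measure. Given $J\ge0$, shrink the event for $E_j$ by $4^{j-J}$ for each $j\le J$. On $V_J^\perp$, use Lemma 4.2 and Anderson's inequality.

These events are independent. Together they imply $[g]\le C\sqrt m\,2^{-3J/2}$, and their joint probability is at least
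$$\exp\Big(-C\sum_{j\le J}2^{jd}(J-j+1)\Big)\ge e^{-C2^{Jd}}.$$
Choose the least $J$ for which $C\sqrt m\,2^{-3J/2}\le\lambda$. ∎

## 5. Counting Theorems for Admissible Sign Vectors

We first transfer the Gaussian estimate to sign vectors. We then bound their number from above by testing against smooth functions.

**Lemma 5.1.** *Let $K\subseteq\mathbb R^n$ be closed, convex and symmetric, with $\gamma(K)\ge e^{-\varphi}$ and $\varphi\ge1$. A uniform vector in $\{-1,0,1\}^n$ belongs to $8K$ with probability at least $e^{-24\varphi}$.*

*Proof.* Gaussian concentration gives $\mathbb E\operatorname{dist}(g,K)\le\sqrt{2\varphi}$. Let $\epsilon$ be the vector of signs of $g$, and put $\alpha=\sqrt{2/\pi}$. Since $\mathbb E(g\mid\epsilon)=\alpha\epsilon$, the inequalities of Jensen and Markov give $\operatorname{dist}(\alpha\epsilon,K)\le R:=2\sqrt{2\varphi}$ with probability at least $1/2$.

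Take a maximal family of points $z_i$ in the ball of radius $R$ such that the sets $z_i+K$ are disjoint. By symmetry, $\gamma(z_i+K)\ge e^{-R^2/2}\gamma(K)$, so there are at most $e^{5\varphi}$ points. The sets $z_i+2K$ cover the ball. Hence some $z_i+3K$ contains $\alpha\epsilon$ with probability at least $e^{-6\varphi}$.

For an independent copy $\epsilon'$, the vector $t=(\epsilon-\epsilon')/2$ therefore belongs to $4K$ with probability at least $e^{-12\varphi}$. By Anderson's inequality, the same conclusion holds in every coordinate section of $K$.

Select each zero coordinate of $t$ independently with probability $2/3$. On the selected coordinates, draw a new vector $t'$ of the same kind. Then $t+t'$ is uniform on $\{-1,0,1\}^n$, and both summands lie in $4K$ with probability at least $e^{-24\varphi}$. ∎

Fix a smooth function $0\le\psi\le1$, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. The next lemma rests on the known embedding of $H^{(d+3)/2}$ into the shallow ReLU space (Mao, Siegel and Xu, 2024). We include the short argument.

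**Lemma 5.2.** *Let $0<\rho\le1$, and let $z$ range over a finite set with mutual distances at least $2\rho$. Put $a_z=\sum_iv_i\psi((x_i-z)/\rho)$. Then $\sum_za_z^2\le C\rho^{-3}|||v|||^2$.*

*Proof.* Let $F(x)=\sum_za_z\psi((x-z)/\rho)$. Fourier inversion gives $F(x)=c\int_{S^{d-1}}F_w(w\cdot x)\,dw$, where $\widehat{F_w}(\tau)=|\tau|^{d-1}\widehat F(\tau w)$. For $|u|\le T:=\sqrt d$,
$$F_w(u)=F_w(-T)+F_w'(-T)\sigma(u+T)+\int_{-T}^TF_w''(t)\sigma(u-t)\,dt .$$
Proposition 3.3, Cauchy–Schwarz and Plancherel now imply
$$\sum_za_z^2=\sum_iv_iF(x_i)\le C|||v|||\int\|F_w\|_{H^2(\mathbb R)}\,dw\le C|||v|||\,\|F\|_{H^{(d+3)/2}} .$$
Since the supports are disjoint,
$$\|F\|^2_{H^{(d+3)/2}}\le\|F\|_{L^2}\|F\|_{H^{d+3}}\le C\rho^{-3}\sum_za_z^2. \qquad ∎$$

For a separated dataset, take the inputs as centres and $\rho=\frac12m^{-1/d}$. Every sign vector then satisfies
$$|\operatorname{supp}s|\le Cm^{3/d}\,|||s|||^2.\tag{5.1}$$

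**Theorem 5.3.** *Let $N_\lambda$ be the number of $\lambda$-admissible sign vectors.*

*(i) For every dataset and $0<\lambda\le\sqrt m$,*
$$N_\lambda\ge3^m\exp\big(-C(m/\lambda^2)^{d/3}\big).$$

*(ii) For every separated dataset and $m^{\frac12-\frac3{2d}}\le\lambda\le c\sqrt m$,*
$$N_\lambda\le3^m\exp\big(-c(m/\lambda^2)^{d/3}\big).$$

*Proof.* For (i), apply Theorem 4.3 and Lemma 5.1 to $K=\{v:[v]\le\lambda/8\}$.

For (ii), put $\rho=A(\lambda^2/m)^{1/3}$ with $A$ large. The assumptions give $m^{-1/d}\le\rho\le1$. Tile space by cubes of side $\rho$. One of the $2^d$ parity classes of cubes contains at least $2^{-d}m$ inputs. Use its centres in Lemma 5.2, and let $v=s$ be a uniform sign vector.

The variables $a_z$ are independent. Their variances $V_z$ satisfy
$$V_z\le Cm\rho^d,\qquad V:=\sum_zV_z\ge cm,\qquad \mathbb Ea_z^4\le3V_z^2 .$$
If $s$ is $\lambda$-admissible, then $\sum_za_z^2\le Cm/A^3\le V/2$. Exponential Markov, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, bounds the probability of this event by
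$$\exp\Big(-\frac{V^2}{8\sum_z\mathbb Ea_z^4}\Big)\le e^{-c\rho^{-d}}. \qquad ∎$$

For $\lambda=1$ and $d\ge3$, part (i) may be vacuous. We then use a local version.

**Lemma 5.4.** *Let $0<\delta<1$, and consider $n\ge C\log(2/\delta)$ points in a cube $z+\tau X$. At least $2^n$ sign vectors on these points satisfy*
$$\sum_is_i=0,\qquad\Big|\sum_is_ix_i\Big|\le\delta\tau,\qquad[s]\le C\tau\,n^{\frac12-\frac3{2d}} .$$
*One of them has at least $n/10$ nonzero entries.*

*Proof.* The function $y\mapsto(f(z+\tau y)-f(z))/\tau$ belongs to $\mathcal P$ whenever $f$ does. We may therefore assume $z=0$ and $\tau=1$.

Intersect $\{v:[v]\le An^{\frac12-\frac3{2d}}\}$ with the $d+1$ slabs on which $\sum_iv_i$ and the coordinates of $\sum_iv_ix_i$ have absolute value at most $\delta/8$. By Theorem 4.3 and Šidák's inequality, the intersection has measure at least $e^{-\varphi}$, where
$$\varphi=CA^{-2d/3}n+C\log(2n/\delta).$$
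Choose $A$, and then the constant in the hypothesis, so that $e^{-24\varphi}\ge(2/3)^n$. Apply Lemma 5.1. The integer $\sum_is_i$ has absolute value less than one, so it vanishes.

Finally, at most $(20e)^{n/10}<2^n$ sign vectors have support smaller than $n/10$. ∎

**Theorem 5.5 (Number of admissible sign vectors).** *Let $N(m)$ be the least number of admissible sign vectors over datasets of size $m$. For large $m$:*

*(i) if $d\le2$, then $3^me^{-Cm^{d/3}}\le N(m)\le3^me^{-cm^{d/3}}$;*

*(ii) if $d=3$, then $(1+c)^m\le N(m)\le(3-c)^m$;*

*(iii) if $d\ge4$, then $c\,m^{3/d}/\log m\le\log N(m)\le C\,m^{3/d}\log m$.*

*The upper bounds hold for every separated dataset. Every dataset has an admissible vector with at least $cm$ nonzero entries if $d=3$, and at least $cm^{3/d}/\log m$ if $d\ge4$.*

*Proof.* Theorem 5.3 gives (i) and the upper bound in (ii). Inequality (5.1) gives the upper bound in (iii).

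For $d=3$, divide $X$ into $\tau^{-3}$ equal cubes, with $\tau$ a small constant. One contains at least $\tau^3m$ inputs. The vectors supplied by Lemma 5.4 on that cube have norm at most $C\tau\le1$. This proves the remaining claims for $d=3$.

For $d\ge4$, apply Lemma 3.5 with $n_0=\lceil A\log m\rceil$ and $A$ large. It gives $q$ classes, where $q$ is comparable to $r^d=m/n_0$. On each class $G$, Lemma 5.4 with $\delta=1/m$ gives a vector $t_G$ with at least $n_0/10$ nonzero entries and
$$[t_G]\le\beta:=Cr^{-1}n_0^{\frac12-\frac3{2d}}\le m^{-c}.$$
If no hyperplane of $f$ crosses $G$, then $|\langle t_G,f\rangle|\le C/m$.

Put $\pi=c_1m^{3/d-1}/\log m$ and $s=\sum_G\zeta_Gt_G$. Here the $\zeta_G$ are independent, take each value $\pm1$ with probability $\pi/2$, and vanish otherwise. For every $f\in\mathcal P$,
$$\operatorname{Var}\langle s,f\rangle\le C\pi(r^{d-1}\beta^2+1/m)\le Cc_1/\log m .$$
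For small $c_1$, Bernstein's inequality and a union bound over (3.1) show that $|\langle s,f\rangle|\le1/2$ throughout the net, with probability tending to one. Also with probability tending to one, between $\pi q/2$ and $2\pi q$ of the $\zeta_G$ are nonzero. The support of $s$ is then $o(m)$, so the error from the net is $o(1)$ and $s$ is admissible.

Each such outcome has probability at most $\pi^{\pi q/2}$. Thus there are at least $\frac12\pi^{-\pi q/2}$ admissible vectors, each with at least $\pi qn_0/20$ nonzero entries. These are the required bounds. ∎

**Corollary 5.6.** *For $d\le2$, every dataset has an admissible vector with at most $C$ zeros, and a vector without zeros of norm at most $C$. For $d\ge4$, every dataset has a vector without zeros of norm at most $Cm^{\frac12-\frac3{2d}}$, and this order is optimal.*

*Proof.* Apply Lemma 5.4, with $\tau=1$ and $\delta=1/2$, repeatedly to the remaining zeros until fewer than a large constant $n_1$ are left. Their number decreases by a factor of at least $10/9$ at each step.

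The norms sum to at most $Cn_1^{\frac12-\frac3{2d}}\le1$ for $d\le2$, and to at most $Cm^{\frac12-\frac3{2d}}$ for $d\ge4$. Filling the last zeros costs at most $n_1$. Optimality follows from (5.1). ∎

## 6. Sign Vectors without Zeros in the Critical Dimension

For $d=3$, every step of the preceding iteration has the same cost, and the total is $O(\log m)$. We now avoid paying for every scale. A smooth factor $\varrho$ is included for use in Section 7, and constants in this section may depend on it.

**Theorem 6.1.** *Let $d=3$, $\varrho\in C^2(X)$ and $m\ge16$. For any $x_1,\dots,x_m\in X$, there is $s\in\{-1,1\}^m$ with $|\sum_is_i|\le1$ and*
$$\sup_{f\in\mathcal P}\Big|\sum_is_i\varrho(x_i)f(x_i)\Big|\le C(\log\log m)^{5/2}.$$
*In particular, taking $\varrho=1$ gives $|||s|||\le C(\log\log m)^{5/2}$ for every fixed ReLU architecture.*

The proof first groups the points into signed blocks that nearly annihilate affine functions. Blocks are attached only to cubes containing empty space, which keeps the total variance small for most planes. We then orient the blocks randomly from coarse scales to fine ones, and suppress further growth on the rare planes where the error becomes large.

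### 6.1. Construction of the blocks

We may assume that $m$ is large and even. After rescaling, the points lie in $[0,1]^3$. Put
$$L=\lceil\log_2m\rceil,\qquad\kappa=\lceil10\log_2L\rceil,\qquad\varepsilon=2^{-\kappa},\qquad h_j=2^{-j}.$$
A dyadic cube $Q$ has *level* $j$ if its side $\ell(Q)$ equals $h_j$.

The Hilbert curve maps the intervals $[i8^{-j},(i+1)8^{-j}]$ onto the cubes of level $j$, giving a bijection between these two families. Choose preimages $t_i$ of the points. After a negligible perturbation, we may assume that $t_1<\dots<t_m$ and that none is an endpoint of such an interval. A cube *holds* $x_i$ if its interval contains $t_i$.

Pair $x_{2i-1}$ with $x_{2i}$. For each pair $e$, choose a largest cube $W_e$ whose interval lies in $(t_{2i-1},t_{2i})$. The cubes $W_e$ have disjoint interiors and hold no points. By maximality, the parent of $W_e$ holds a point, and $(t_{2i-1},t_{2i})$ meets at most 16 intervals of the size of that of $W_e$. The pair therefore has length at most $16\ell(W_e)$.

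If $W_e$ has level $j+5$, we say that $e$ has level $j$. For $j\ge0$, its *home* is the ancestor of $W_e$ of level $j$. Its length is at most $h_j/2$, and a cube is the home of at most $8^5$ pairs.

**Definition 6.2.** A cube of level $j$ is **rich** if the proportion of its subcubes of level $j+\kappa$ holding at most two points is less than $8^{-5}$. A cube of level at most $j$ is **$j$-poor** if it holds a point and contains no rich cube of level $j$.

The home of a pair $e$ of level $j$ is $j$-poor, because it contains $W_e$ and holds a point.

**Lemma 6.3.** *Except for pairs of total length at most $C\kappa$, the points can be partitioned into blocks $b$. Each block carries a measure $\mu_b$ with masses $\pm1$ at its points, a level $0\le j\le L$, and a $j$-poor cube $Q_b$, such that:*

*(i) $\mu_b$ is a sum of $n_b$ dipoles $\delta_x-\delta_{x'}$ of length at most $h_j$, lying within $2\ell(Q_b)$ of $Q_b$;*

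*(ii) for a given level and cube, the numbers $n_b$ sum to at most $C\kappa$;*

*(iii) $\big|\int x\,d\mu_b\big|\le C\varepsilon h_j$.*

*Proof.* Treat $j=0,\dots,L$ in order. Place the unused pairs of level $j$ in their homes, and process the $j$-poor cubes from small to large.

Suppose the current cube $Q$ has at least $4\kappa$ pairs. Since $2^{4\kappa}>(4\kappa/\varepsilon+1)^3$, two subset sums of their difference vectors agree within $\varepsilon h_j$. Subtracting gives a nonempty signed subfamily satisfying (iii). Remove it as a block attached to $Q$. Repeat until fewer than $4\kappa$ pairs remain.

If the parent of $Q$ is $j$-poor, pass the remaining pairs to it. If $Q$ is the unit cube, set them aside. Otherwise, the parent contains a rich cube $R$ of level $j$, which we use to complete each remaining pair $(x,x')$ to a block.

Choose a nonzero $o\in\varepsilon h_j\mathbb Z^3$ within $2\varepsilon h_j$ of $(x-x')/2$. Find subcubes $R_1$ and $R_1+o$ of $R$, of level $j+\kappa$, each holding an unused pair. Give the sign $+$ to $x$ and to both points of the first pair. Give the sign $-$ to $x'$ and to both points of the second. These six points form a block attached to $Q$ that satisfies (i) and (iii).

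It remains to show that such subcubes exist. There are at least $\varepsilon^{-3}/8$ positions for $R_1$. Since $R$ is rich, fewer than $2\cdot8^{-5}\varepsilon^{-3}$ positions involve a subcube holding at most two points. A subcube holding three points holds an entire pair, and that pair has level greater than $j$. It can therefore have been used only to complete an earlier block.

Such an earlier block is attached to a child of $R$ or of an ancestor of $R$. There are $O(L)$ such children and $O(L)$ levels, so at most $C\kappa L^2$ of these pairs have been used. As $\varepsilon^{-3}\ge L^{30}$, a suitable position remains.

Every cube receives at most $C\kappa$ pairs, which proves (ii). The pairs set aside have total length at most $\sum_j4\kappa h_j$. There are only $C$ pairs of negative level, and the unused pairs of level greater than $L$ have total length at most one. ∎

We give opposite signs to the two points of each exceptional pair, at total cost $C\kappa$. It remains to multiply each $\mu_b$ by a sign $\chi_b$. Whatever these signs are, the resulting vector has sum zero.

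The next estimate prevents the costs of the $L$ levels from adding up. Here $|Q|$ denotes volume.

**Lemma 6.4.** *Put $\omega(Q)=\sum_j(h_j/\ell(Q))^2$, summed over the $j\le L$ for which $Q$ is $j$-poor. For every dyadic cube $R$,*
$$\sum_{Q\subseteq R}\omega(Q)|Q|\le C\kappa|R| .$$

*Proof.* For almost every $y$, let $\delta(y)$ be the side of the largest dyadic cube that contains $y$ and holds no point. A cube holding at most two points has a child holding none. Hence, if $Q$ is $j$-poor, then $\varepsilon h_j/2\le\delta(y)<\ell(Q)$ on a proportion at least $8^{-6}$ of $Q$. Summing over $j$,
$$\omega(Q)|Q|\le C\int_Q\mathbf 1_{\{\delta(y)<\ell(Q)\}}\min\Big\{1,\Big(\frac{\delta(y)}{\varepsilon\ell(Q)}\Big)^2\Big\}\,dy .$$
For fixed $y$, the integrands sum to at most $C\kappa$ over the cubes containing $y$. ∎

### 6.2. Decomposition of the error

Let $Q^*$ be the open cube concentric with $Q$ and of side $7\ell(Q)$. Call $Q$ *clear* for $f$ if none of the hyperplanes of $f$ meets $Q^*$. Subcubes of clear cubes are clear. At most $C\ell^{-2}$ cubes of side $\ell$ fail to be clear, so there are at most $Ch_j^{-2}$ maximal clear cubes of level at most $j$. For each such cube $P$, we have $f(x)=\langle\alpha_P,(1,x)\rangle$ on $P^*$, with $|\alpha_P|\le C$.

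For a block of level $j$, Taylor's formula at the centre of $Q_b$ and Lemma 6.3 give
$$\int\varrho(x)(1,x)\,d\mu_b=y_b+y_b',\qquad|y_b|\le C\varepsilon h_j,\quad|y_b'|\le Cn_bh_j\ell(Q_b).$$
We also have $|\int\varrho f\,d\mu_b|\le Cn_bh_j$. Call the block *small* if $\ell(Q_b)\le L^2h_j$. Write
$$\int\varrho f\,d\mu_b=r_f(b)+\sum_{a=1}^pu_{f,a}(b)+e_f(b),\tag{6.1}$$
where the terms are defined as follows.

* If $Q_b$ lies in a maximal clear cube $P$, then $r_f(b)=\langle\alpha_P,y_b\rangle$. Otherwise, $r_f(b)=0$.
* If $b$ is small and $H_a$ is the first hyperplane meeting $Q_b^*$, then $u_{f,a}(b)=\int\varrho f\,d\mu_b$. Otherwise, $u_{f,a}(b)=0$.
* The term $e_f(b)$ is the remainder.

On the blocks of level $j$, summing over dyadic sides $\ell\ge h_j$ gives
$$\|r_f\|_2^2\le C\kappa\varepsilon^2/h_j,\qquad\|u_{f,a}\|_2^2\le C\kappa^2,\qquad\|e_f\|_2^2\le C\kappa^2(h_j+L^{-4}).\tag{6.2}$$
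In the last estimate, clear cubes contribute $C\sum_\ell\ell^{-3}(\kappa h_j\ell)^2$. The other cubes contribute $C\sum_{\ell>L^2h_j}\ell^{-2}(\kappa h_j)^2$.

The blocks of level at most $\kappa$ contain at most $L^C$ points. On them, the vector (6.1) has squared norm at most $C\kappa^3$. Independent signs, Hoeffding's inequality and (3.1) orient these blocks with error at most $C\kappa^2$.

From now on, we consider only the levels $\kappa<j\le L$. By (3.1), we may restrict $f$ to a fixed set of at most $m^C$ functions, at cost $C$. We call their nonzero vectors $u_{f,a}$ the *rows*.

Let $\mathcal H_j$ consist of the planes $w\cdot x=t$, where $w$ belongs to a maximal $h_j$-separated subset of $S^2$ and $t\in h_j\mathbb Z\cap[-10,10]$. Thus $|\mathcal H_j|\le Ch_j^{-3}$. At each level $j$, *assign* the row $u_{f,a}$ to a plane whose parameters are within $h_j$ of those of $H_a$.

A plane is *near* a cube $Q$, and near its blocks, if it passes within $10\ell(Q)$ of the centre of $Q$. A row assigned to $H\in\mathcal H_j$ vanishes on the blocks of level at most $j$ that are not near $H$. Each plane is near at most $C\kappa h_j^{-2}$ blocks of level $j$.

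**Lemma 6.5.** *Restrict the rows assigned to $H\in\mathcal H_j$ to the levels at most $j$.*

*(i) These restrictions contain an $L^{-5}$-net $U_H$, in the Euclidean norm, with at most $\Lambda:=L^{C}$ elements.*

*(ii) For every $A\ge1$, they all have norm at most $C_A\kappa^2$, except for at most $L^{-A}h_j^{-3}$ choices of $H$.*

*Proof.* (i) Give each block near $H$, of level $i\le j$, the weight $(n_bh_i)^2$. The weights sum to at most $C\kappa^2L$. Define $\nu$ by choosing a block with probability proportional to its weight. Then choose, with equal probabilities, either a uniform vertex of $Q_b^*$ or a uniform point on the segment of a uniformly chosen dipole.

For $f,f'$ of the same type, let $\lambda_b$ be the conditional probability of $Z$ given $b$. If a vertex lies in $Z$, then $\lambda_b\ge1/16$. Otherwise, the hyperplanes meeting $Q_b^*$ have the same indices for both functions, and we integrate along the dipoles. In both cases,
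$$|u_{f,a}(b)-u_{f',a}(b)|\le Cn_bh_i(\eta+\lambda_b).$$
The squared distance between the restricted rows is thus at most $C\eta\kappa^2L$. Apply Lemma 3.4 with $\eta=L^{-12}$.

(ii) The squared norm of a restricted row is at most $C\kappa^2V(H)$, where
$$V(H)=\sum_{Q\text{ near }H,\ \ell(Q)\ge h_j}\omega(Q)\ell(Q)^2 .$$
Let $B(Q)$ be the ball of radius $12\ell(Q)$ about the centre of $Q$, and put $F=\sum_Q\omega(Q)\mathbf 1_{B(Q)}$. Then $V(H)\le\int_{H'}F$ for every parallel plane $H'$ within $h_j$ of $H$.

Expand $F^\kappa$ and order the cubes in each product by decreasing size. If $B(Q')$ meets $B(Q)$ and $\ell(Q')\le\ell(Q)$, then $Q'$ lies in one of $C$ dyadic cubes of side $\ell(Q)$. Applying Lemma 6.4 successively, starting with the smallest cube, gives
$$\int F^\kappa\le\kappa!\,(C\kappa)^\kappa .$$
The support of $F$ is bounded. Hölder's inequality on each plane, followed by integration over parallel planes, yields
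$$\sum_{H\in\mathcal H_j}V(H)^\kappa\le Ch_j^{-3}(C\kappa^2)^\kappa .$$
Since $2^\kappa\ge L^{10}$, Markov's inequality proves (ii). ∎

### 6.3. Choice of the signs

A random variable $Y$ is *$\tau$-subgaussian* if $\mathbb Ee^{tY}\le e^{\tau^2t^2/2}$ for all real $t$. We use the following theorem of Bansal, Dadush, Garg and Lovett (2019). For finitely many vectors $v_b$ of Euclidean norm at most one, there are random signs $\chi_b$ such that $\langle y,\sum_b\chi_bv_b\rangle$ is $C\|y\|_2$-subgaussian for every $y$.

Put $M_j=\Lambda^{-1}L^{-12}h_j^{-2}$.

**Lemma 6.6.** *Let $\mathcal B$ be a set of blocks of level $j$, and let $\mathcal A\subseteq\mathcal H_j$. Suppose each small block in $\mathcal B$ is near at most $M_j$ planes of $\mathcal A$. There are random signs $\chi$ on $\mathcal B$ such that:*

*(i) $\langle\chi,y\rangle$ is $C\|y\|_2$-subgaussian for every $y\in\mathbb R^{\mathcal B}$;*

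*(ii) $\langle\chi,r_f\rangle$ is $CL^{-5}$-subgaussian for every $f$;*

*(iii) $\langle\chi,u\rangle$ is $CL^{-5}$-subgaussian for every row $u$ assigned to a plane of $\mathcal A$.*

*Proof.* Let $\mathbf e_b$ be the coordinate vectors of $\mathbb R^{\mathcal B}$, and let $P$ range over the dyadic cubes of level at most $j$. Consider
$$v_b=\Big(\mathbf e_b,\ \ L^5\big(u(b)\big)_{H\in\mathcal A,\ u\in U_H},\ \ L^5h_j^{-1}\big(y_b\mathbf 1_{\{Q_b\subseteq P\}}\big)_P\Big).$$
The three components have squared norms at most $1$, $C\kappa^2L^{-2}$ and $C\varepsilon^2L^{11}$. Apply the quoted theorem after dividing by a constant.

The first component gives (i). The value $r_f(b)$ is obtained by pairing the third component with the vector whose entries are $L^{-5}h_j\alpha_P$ on maximal clear cubes and zero elsewhere. This vector has norm at most $CL^{-5}$, which gives (ii). For (iii), write the row as a member of $U_H$ plus a vector of norm at most $L^{-5}$. ∎

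*Proof of Theorem 6.1.* Divide the blocks of each level $j$ into $L^2$ batches, so that each plane of $\mathcal H_j$ is near at most $C\kappa h_j^{-2}L^{-2}$ blocks in each batch. A random division has this property by Chernoff's inequality, because $h_j^{-2}\ge L^{20}$. Every row then has squared norm at most $C\kappa^3L^{-2}$ on each batch.

*The process.* Let $T=C_1\kappa^{5/2}$, with $C_1$ to be chosen. Process the levels in increasing order, and the batches of each level in turn. Write $S(y)$ for the current sum of $\chi_by(b)$ over the blocks already signed. A plane of $\mathcal H_j$ is *marked* if some row $u$ assigned to it has satisfied $|S(u)|>T$ at any time so far.

Before signing a batch of level $j$, postpone its small blocks that are near more than $M_j$ marked planes. Sign the others by Lemma 6.6, taking for $\mathcal A$ the marked planes.

At the end of the level, let $\mathcal B_j$ be the set of postponed blocks. Call a plane *heavy* if it is near more than $L^{-12}h_j^{-2}$ of them. Sign $\mathcal B_j$ by Lemma 6.6, taking for $\mathcal A$ the heavy planes. If the hypothesis of that lemma does not hold, use $\mathcal A=\varnothing$ and say that the level *fails*. The whole process has at most $2L^3$ steps.

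*Control of the increments.* There are at most $m^C\le e^{CL}$ rows and functions. Conditional subgaussian bounds and a union bound show that the following statements hold together with probability at least $9/10$.

(a) Every step changes each $S(r_f)$ by at most $L^{-4}$. At the end, $|S(e_f)|\le1$.

(b) Every batch changes each $S(u)$ by at most one.

(c) A step changes $S(u)$ by at most $L^{-4}$ if $u$ is assigned to the current $\mathcal A$, or if $u$ has norm at most $L^{-5}$ on the blocks being signed.

(d) If $u$ is assigned to $H\in\mathcal H_j$ and $u'$ is a fixed nearest member of $U_H$, then $|S(u)-S(u')|\le1$ through the end of level $j$.

For the second part of (a), we used $\|e_f\|_2^2\le C\kappa^2L^{-3}$, which follows by summing (6.2) over the levels.

*Few planes are marked.* Fix a large $A$. For any fixed $y$ and $t$, Lemma 6.6(i) shows that
$$\exp\Big(tS(y)-Ct^2\sum_{b\text{ signed}}y(b)^2\Big)$$
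is a supermartingale. Suppose that $H$ is not exceptional in Lemma 6.5(ii). By the maximal inequality, the probability that $|S(u')|$ ever exceeds $T-1$ for some $u'\in U_H$ is at most
$$2\Lambda\exp\big(-cT^2/(C_A^2\kappa^4)\big)\le L^{-A},$$
provided $C_1$ is large in terms of $A$.

Apply Markov's inequality at each level and use (d). With probability at least $4/5$, statements (a)–(d) hold and, during every level $j$, at most $L^{2-A}h_j^{-3}$ planes of $\mathcal H_j$ are marked. Fix such an outcome.

*No level fails.* Write $h=h_j$. Counting incidences between postponed blocks and marked planes gives
$$|\mathcal B_j|\le\frac{C\kappa h^{-2}}{M_j}L^{2-A}h^{-3}=\beta h^{-3},\qquad\beta:=C\kappa\Lambda L^{14-A}.$$

Consider two small blocks of level $j$ whose cubes have centres at distance $D$. A plane near both has its normal in a band of width $CL^2h/(D+h)$. For each normal, there are at most $CL^2$ possible offsets. At most $CL^4h^{-1}/(D+h)$ planes of $\mathcal H_j$ are therefore near both blocks.

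Fix $b\in\mathcal B_j$. By Lemma 6.3(ii), at most $C\kappa^2(R/h)^3$ small blocks of level $j$ satisfy $D+h\le R$. Splitting the following sum at $D+h=\beta^{1/3}$ gives
$$\sum_{b'\in\mathcal B_j}\frac1{D(b,b')+h}\le C\kappa^2\beta^{2/3}h^{-3}.$$
Each heavy plane near $b$ is near more than $L^{-12}h^{-2}$ of the blocks $b'$. Hence the number of such planes is at most $C\kappa^2L^{16}\beta^{2/3}h^{-2}$. Since $\Lambda$ does not depend on $A$, this is at most $M_j$ when $A$ is large enough. Thus the level does not fail.

*Conclusion.* A row assigned to a plane that is not heavy has norm at most $L^{-5}$ on $\mathcal B_j$. By (c), signing $\mathcal B_j$ therefore changes every $S(u)$ by at most $L^{-4}$.

When $|S(u)|$ first exceeds $T$, it is at most $T+1$. From then on, the planes to which $u$ is assigned are marked, and each step changes $S(u)$ by at most $L^{-4}$. Thus $|S(u)|\le T+2$ at the end.

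By (6.1) and (a), these levels contribute at most $p(T+2)+2$. Adding the earlier error $C\kappa^2$ gives $C\kappa^{5/2}$, as required. ∎

## 7. Illustrative Application: Zonoids and Segments of Equal Length

A probability measure $\tau$ on $S^3$ defines a zonoid in $\mathbb R^4$ with support function $u\mapsto\int|u\cdot y|\,d\tau(y)$. Approximating it by segments of equal length amounts to replacing an infinite-width network by finitely many neurons with identical output weights.

**Corollary 7.1.** *For every probability measure $\tau$ on $S^3$ and every $n\ge16$, there are $y_1,\dots,y_n\in S^3$, not necessarily distinct, such that*
$$\sup_{u\in S^3}\Big|\int|u\cdot y|\,d\tau(y)-\frac1n\sum_{i=1}^n|u\cdot y_i|\Big|\le\frac{C(\log\log n)^{5/2}}n .$$

*Proof.* Divide a list of $2N$ points of $S^3$ into four groups according to a coordinate of largest absolute value. After reordering coordinates, each point of a group has the form $y=\pm\varrho(x)(1,x)$, where $x\in[-1,1]^3$ and $\varrho(x)=(1+\|x\|_2^2)^{-1/2}$. Thus $|u\cdot y|=2\varrho(x)f(x)$ for some $f\in\mathcal P$, with $p=1$.

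Apply Theorem 6.1 to each group, signing groups of bounded size alternately. Change at most two signs to make the total sum zero. The $N$ positive points then reproduce the average over the list with error at most $C(\log\log2N)^{5/2}/N$, uniformly in $u$.

Start from a list of $2^in$ points that approximates $\tau$ within $1/n$, which exists for large $i$. Halve it $i$ times and sum the errors. ∎

For the uniform measure, the error is at least $c/n$, even with unequal weights (Bourgain et al., 1989).

## 8. Consequences for Learning

By duality, $|||s|||$ is the supremum of $\sum_is_if(x_i)$ over the unit ball of $B_\Phi$. An admissible vector thus describes two disjoint subsamples whose sums differ by at most one on that ball. In dimensions one and two, these subsamples can cover all but boundedly many inputs. On separated datasets in dimension at least four, they cover a vanishing proportion.

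In dimension three, every sample of even size has a half that reproduces all empirical means on the unit ball within $O((\log\log m)^{5/2}/m)$. By (5.1), no half of a separated sample does better than $c/m$. Both rates hold at every fixed depth.

Admissibility is only one hypothesis of the explicit representer formula of de la Higuera et al. Their diagonal hypothesis requires, for each input, a function of norm one that equals $\pm1$ there and vanishes at the other inputs. Such functions are 1-Lipschitz, so inside $X$ this forces $m\le3^d$. For larger datasets, the vectors counted here certify lower bounds on the interpolation norm, without by themselves identifying a minimizer.

## 9. Conclusions

For fixed ReLU architectures, the supply of admissible sign vectors is governed by the input dimension, and the critical dimension is three. At that dimension, a sign vector without zeros can always be chosen with norm bounded by a power of $\log\log m$.

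Two questions remain open. The first is whether Theorem 6.1 holds with a constant bound, which would give the optimal equal-length approximation of every zonoid in $\mathbb R^4$. The second is the exact logarithmic factor in Theorem 5.5(iii).
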